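\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\hbf{{\bf h}} \def\xbf{{\bf x}} \def\ybf{{\bf y}} \def\zbf{{\bf z}}
\def\ubf{{\bf u}} \def\gbf{{\bf g}} \def\qbf{{\bf q}} \def\ebf{{\bf e}}
\def\Hbf{{\bf H}} \def\Qbf{{\bf Q}} \def\Jbf{{\bf J}} \def\Ibf{{\bf I}}
\def\xibf{\boldsymbol\xi} \def\thetabf{\boldsymbol\theta}
\def\Gc{{\cal G}} \def\CN{{\cal CN}} \def\E{{\mathbb E}} \def\Cb{{\mathbb C}}
\def\Gb{{\mathbb G}} \def\Zb{{\mathbb Z}} \def\tr{\operatorname{tr}}
\def\Cul{C^{\text{ul}}} \def\Cdl{C^{\text{dl}}}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\huge Aggregation Capacity of Wireless Multi-Antenna Federated Learning:
The Array Gain Is Lost at a Nearly Linear Number of Devices}
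\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a base station with $N$ antennas can aggregate the models of $K$ devices over Rayleigh fading channels, when any code and any receiver may be used. The base station knows all channels. Each device knows its own channel and receives downlink control signaling. The cut-set bound permits an $N$-fold array gain for every $K$. We prove that, at signal-to-noise ratio $P$, the capacity is at most $\log(1+P)+\frac NK\log(1+K)$ plus a lower-order term, and that neither coefficient can be reduced. For $K\ge N\log^2(eN)$, this determines the capacity within a constant independent of $K$, $N$ and $P$. Up to that constant, uplink aggregation has the same capacity as downlink multicast, and one receive antenna is as good as $N$. The threshold on $K$ is optimal within a factor $\log N$.
\end{abstract}

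\section{Introduction}
In wireless federated learning (FL) \cite{McMahan}, a base station (BS) repeatedly multicasts a model to $K$ devices and collects the sum of their updated models. A BS with $N$ antennas can use beamforming in both steps. Zhang, Dong, Liang, Afana and Ahmed \cite{Zhang} optimized the two beamformers jointly, and their simulations show that training improves with $N$. Like other over-the-air designs \cite{Yang,ZhuHuang}, their receiver reduces the $N$ antenna outputs to the output of a single beam. Choosing this beam is dual to multicast beamforming \cite{ZhuHuang}, and multicasting to $K\ge N$ devices over independent Rayleigh channels has bounded array gain \cite{Jindal}. On the downlink, this loss cannot be avoided. On the uplink, however, the BS holds all $N$ outputs, which together contain $N$ times the energy of each device. It is natural to ask whether better codes and nonlinear receivers can recover the gain that the beam gives up.

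Coding for sums over a multiple-access channel was developed in \cite{NG07,NG11} and extended to antenna arrays and fading in \cite{IF,Niesen}. For a Gaussian channel with one receiver, the usual converse is the cut-set bound \cite{Zhan,Jeon}. Here it equals $\log(1+NP)$ within a constant, where $P$ is the signal-to-noise ratio (SNR) per antenna, so its single-device cuts permit the full array gain. Stronger converses are known for a two-user erasure channel \cite{Khisti}, for networks with two receivers \cite{Suh,Dong}, and for linear computation over noiseless links \cite{Sun}. A conflict between computation codes and multiple-access codes was found in \cite{ZhuLim}. To our knowledge, no earlier result bounds the array gain of general aggregation codes below order $N$ in the setting considered here.

In this paper, we prove such a bound for all finite $K$, $N$ and $P$. Let $\delta=\frac NK\log(1+K)$, and let $b$ be the rate of downlink control signaling per device. For channels that fade independently over channel uses, we show that the aggregation capacity satisfies
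\begin{align}
\Cul\le\log(1+P)+\delta+2\log\big[(1+b)(1+\delta\log(eN))\big]+c, \label{eq_main}
\end{align}
where $c$ is an absolute constant. Coded over-the-air aggregation with one antenna attains the first term within a constant. For $K\ge N$ and $P\ge1$, decoding every device separately attains the second term within a constant. Thus the antenna array gives an unbounded gain when $K=o(N\log N)$, and a bounded gain when $K\ge N\log^2(eN)$.

The proof finds one device that can change its codeword without changing the law of the received interference. This change acts on the array like isotropic Gaussian noise, which forces the interference to have small Fisher information. The change is produced by posterior resampling, a device also used in entropic sumset theory \cite{Tao}. The comparison with noise uses Talagrand's inequality \cite{Talagrand} and continuity of entropy under transport, a combination due to Polyanskiy and Wu \cite{PW}. The principle that limited channel knowledge prevents alignment also underlies the broadcast converse of \cite{DJ}.

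\section{System Model}\label{sec:model}

\subsection{FL System}
We consider the aggregation step of one communication round. Device $k\in\{1,\ldots,K\}$ holds a message $W_k$ in a finite abelian group $\Gb$, and the BS must recover $\sum_kW_k$. The messages are independent and uniform. This is the standard model for coded aggregation, in which $W_k$ represents a local model in fixed-point modular arithmetic. Real-valued models and analog schemes are treated in Corollary~\ref{cor:analog}.

\subsection{Wireless Communication Model}
At channel use $t\in\{1,\ldots,n\}$, the BS receives
\begin{align}
\ybf_t=\sum_{k=1}^K\hbf_{k,t}x_{k,t}+\zbf_t\in\Cb^N,
\end{align}
where all $\hbf_{k,t}$ and $\zbf_t$ are independent $\CN({\bf0},\Ibf_N)$ vectors, independent of the messages. This ergodic fading model describes a codeword interleaved over time and frequency, as in \cite{Amiri}. It differs from the model of \cite{Zhang}, where a channel stays fixed during a round. Write $\hbf_k=(\hbf_{k,t})_{t\le n}\in\Cb^{Nn}$ and $\Hbf=(\hbf_k)_{k\le K}$. For $\hbf\in\Cb^{Nn}$ and $\xbf\in\Cb^n$, write $\hbf\odot\xbf=(\hbf_tx_t)_{t\le n}$.

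The BS knows $\Hbf$ in advance, and device $k$ knows $\hbf_k$ in advance. Before the uplink transmission, the BS delivers a discrete control message $\Omega=\Omega(\Hbf)$ to all devices without error, subject to
$H(\Omega)\le bKn$.
For example, a constant $b$ allows a separate quantized transmit weight for every device at every channel use.

A code consists of $\Gb$, the map $\Omega$, encoders $\xbf_k=f_k(W_k,\hbf_k,\Omega)$ with $\E\|\xbf_k\|^2\le nP$, and a decoder that estimates $\sum_kW_k$ from $(\ybf,\Hbf)$. No linearity is assumed. The \emph{aggregation capacity} $\Cul$ is the supremum of the rates $\frac1n\log|\Gb|$ attainable with error probability $\varepsilon\to0$ as $n\to\infty$.

Logarithms are natural, $h(\cdot)$ is differential entropy, and $\gamma$ is Euler's constant. The letter $c$ denotes absolute constants whose values may change from line to line.

\section{Downlink and Uplink Transmission Rates}

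\subsection{Downlink Broadcast}
Let $\Cdl$ be the common-message capacity of the reciprocal channels, with power $P$ and unit noise. For $K\ge N$, the standard estimates (see \cite{Jindal}) give
\begin{align}
\log(1+P)-\gamma\le\Cdl\le\log(1+P)+\log11. \label{eq_dl}
\end{align}
The lower bound uses one antenna and $\E\log(1+P|h|^2)\ge\log(1+Pe^{-\gamma})$ for $h\sim\CN(0,1)$. For the upper bound, let ${\bf G}$ be the $N\times K$ channel matrix at one channel use, and let $p({\bf G})$ be the power spent there. By Jensen's inequality, the mutual information averaged over devices is at most
$\E\log(1+p\|{\bf G}\|^2/K)\le\log(1+P)+\log(1+\E\|{\bf G}\|^2/K)$.
The norm of a real standard Gaussian $N\times K$ matrix has mean at most $\sqrt N+\sqrt K$ and variance at most one \cite{DS}. Hence $\E\|{\bf G}\|^2\le10K$.

\subsection{Uplink Aggregation}
There are two natural uplink schemes. The devices can align lattice codewords at one antenna, or the BS can use all antennas to decode every message.

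\begin{proposition}\label{prop:ach}
For all $K,N,P$ and $b\ge0$,
\begin{align}
\Cul\ge\max\Big\{\log P-\gamma,\ \frac{\min\{N,K\}}{K}\log\Big(1+\frac{\max\{N,K\}P}{5}\Big)\Big\}. \label{eq_ach}
\end{align}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:ach}. Both rates follow from known techniques.
\end{IEEEproof}

For $K\le N$, the second rate is within a constant of the cut-set bound. The question is what happens for $K>N$.

\section{Upper Bounds on the Aggregation Capacity}\label{sec:conv}

\subsection{A First Bound by Cancellation}
We begin with a short argument that has explicit constants and already reduces the array gain from $N$ to order $\sqrt N$.

\begin{proposition}\label{prop:sqrt}
For $b=0$ and every $\beta\in(0,1)$,
\begin{align}
\Cul\le\log\Big(1+\frac P\beta\Big)+\frac12\log\frac{eN}{2\pi}+\frac1{\sqrt N}+\frac NK\log\Big(1+\frac{K\beta}{1-\beta}\Big).
\end{align}
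\end{proposition}
\begin{IEEEproof}
Let $e_{k,t}=\sqrt{\beta\chi_{k,t}}\,\omega_{k,t}/\|\hbf_{k,t}\|$, where $\chi_{k,t}\sim\text{Gamma}(N,1)$ and the uniform phase factors $\omega_{k,t}$ are independent of everything else. Then $\hbf_k\odot\ebf_k\sim\CN({\bf0},\beta\Ibf)$. Give an observer $\Hbf$, all the descriptions $\hat\xbf_k=\xbf_k-\ebf_k$, and the channel output $\ybf^\circ$ with noise variance reduced to $1-\beta$.

By adding noise to $\ybf^\circ$, the observer can decode $\sum_jW_j$. Moreover, $\ybf^\circ-\hbf_k\odot\hat\xbf_k$ consists of the signals of the devices $j\ne k$ plus independent unit-variance Gaussian noise. By simulating a fresh device $k$, the observer can decode $\sum_{j\ne k}W_j$. It therefore recovers all messages with error probability at most $(K+1)\varepsilon$. Up to Fano's term, $K\log|\Gb|$ is at most
\[
\sum_kI(W_k;\hat\xbf_k|\hbf_k)+I(W_1,\ldots,W_K;\ybf^\circ|\hat\xbf_1,\ldots,\hat\xbf_K,\Hbf).
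\]
The last term is at most $Nn\log(1+K\beta/(1-\beta))$, because $\ybf^\circ-\sum_k\hbf_k\odot\hat\xbf_k$ has variance $1-\beta+K\beta$ per entry.

For the other terms, scale $\hat x_{k,t}$ by $\|\hbf_{k,t}\|$ and put $p_t=\E[|x_{k,t}|^2|\hbf_k]$. The Gaussian maximum-entropy bound gives
\[
I(W_k;\hat\xbf_k|\hbf_k)\le\sum_t\Big[\E\log\big(e(p_t\|\hbf_{k,t}\|^2/\beta+N)\big)-h(\chi_{k,t})\Big].
\]
Now use $p\|\hbf\|^2/\beta+N\le(1+p/\beta)\max\{\|\hbf\|^2,N\}$, Jensen's inequality, and
$\E\log\max\{\|\hbf_{k,t}\|^2,N\}\le\log N+\frac1{2\sqrt N}$.
Finally, Stirling's bounds give $h(\chi_{k,t})\ge\frac12\log(2\pi eN)-\frac1{2N}$.
\end{IEEEproof}

\begin{remark}
For $N=64$, $K=1000$ and $\beta=0.94$, Proposition~\ref{prop:sqrt} limits the high-SNR array gain to less than $10.8$~dB, whereas the cut-set bound allows $18$~dB. The factor $\sqrt N$ remains because the residual must match the noise energy at every channel use. To remove it, we show that the interference from the other devices is smooth.
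\end{remark}

\subsection{Entropy under Small Perturbations}
For a possibly random profile $a\in[0,\infty)^n$, let $\zbf_a$ denote fresh noise which, given $a$, is independent of all other variables and has independent $\CN({\bf0},a_t\Ibf_N)$ blocks. A scalar subscript denotes a constant profile.

For $\ubf\in\Cb^{Nn}$ with conditional density $p$ given a variable $T$, let $\boldsymbol\rho=\partial\log p/\partial\bar\ubf$ be the score. Let $\Jbf(\ubf|T)=\E[\boldsymbol\rho\boldsymbol\rho^H|T]$ be the Fisher information matrix, so that $\Jbf(\zbf_s)=\Ibf/s$. Let $j_t(\ubf|T)$ be the trace of its $t$-th diagonal $N\times N$ block. For a profile $a$ determined by $T$, define
\[
M_a(\ubf|T)\triangleq\E\sum_ta_t\,j_t(\ubf|T).
\]
We use three standard facts. See \cite{Rioul} for the first two and \cite{Talagrand} for the third.
\begin{itemize}
\item[(F1)] Adding a conditionally independent vector does not increase $\Jbf$. In particular, $j_t(\ubf+\zbf_s|T)\le N/s$. Conditioning on more variables does not decrease $M_a$.
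\item[(F2)] If $\zbf\sim\CN({\bf0},\boldsymbol\Sigma)$ is independent of $\ubf$, then de Bruijn's identity and (F1) give
$\tr[\boldsymbol\Sigma\Jbf(\ubf+\zbf)]\le h(\ubf+\zbf)-h(\ubf)\le\tr[\boldsymbol\Sigma\Jbf(\ubf)]$.
\item[(F3)] If $\hbf\sim\CN({\bf0},\Ibf)$, then for any $T$ one can construct, from $(\hbf,T)$ and fresh randomness, a vector $\tilde\hbf\sim\CN({\bf0},\Ibf)$ independent of $T$ with $\E\|\hbf-\tilde\hbf\|^2\le I(\hbf;T)$. This is Talagrand's inequality applied to each conditional law of $\hbf$.
\end{itemize}

\begin{lemma}\label{lem:pert}
Let $\ubf_s=\ubf+\zbf_s$ with $s>0$. Let $a$ be determined by $T$, with all $a_t\le\bar a$, and put $M=M_a(\ubf_s|T)$. Let $\gbf\in\Cb^n$ be random with $|g_t|^2\le a_t$.
\begin{itemize}
\item[(i)] For any random $\boldsymbol\Delta\in\Cb^{Nn}$ with $\E\|\boldsymbol\Delta\|^2\le\Lambda$,
\[
h(\ubf_s+\boldsymbol\Delta\odot\gbf|T)-h(\ubf_s|T)\le2\sqrt{\Lambda M}+\bar a\Lambda/s.
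\]
\item[(ii)] If $\hbf\sim\CN({\bf0},\Ibf)$, $I(\hbf;\ubf,T)\le\Lambda$, and $\gbf$ is independent of $(\ubf,\hbf)$ given $T$, then
\[
h(\ubf_s+\hbf\odot\gbf|T)-h(\ubf_s|T)\le n+2M+2\sqrt{\Lambda M}+\bar a\Lambda/s.
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:pert}.
\end{IEEEproof}

\subsection{Selecting and Resampling a Device}
Fix a code with error probability $\varepsilon$, and let $\phi\triangleq\log2+\varepsilon\log|\Gb|$. Let $\qbf_k$ be $\xbf_k$ rounded entrywise to the grid $2^{-1/2}\Zb[i]$, and let $\Qbf=(\qbf_k)_{k\le K}$. Then $|x_{k,t}-q_{k,t}|^2\le\frac14$, and each grid cell has diameter one. Adding a uniform point of a cell to $q_{k,t}$ and applying the Gaussian maximum-entropy bound gives
\begin{align}
H(\qbf_k)\le n\log\big(4\pi e(1+P)\big). \label{eq_q}
\end{align}

\emph{Selection:} Let $\ybf^{(k)}=\zbf_{1/2}+\sum_{j\le k}\hbf_j\odot\xbf_j$, with the same noise for all $k$. Define
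\[
d_k\triangleq I(W_k;\ybf^{(k)}|\Qbf,\Hbf),\qquad\kappa_k\triangleq I(\hbf_k;\Omega|\hbf_1,\ldots,\hbf_{k-1}).
\]
Given $(\Qbf,\Hbf)$, the messages are independent and each $x_{k,t}$ has variance at most $\frac14$. Hence $d_k=h(\ybf^{(k)}|\Qbf,\Hbf)-h(\ybf^{(k-1)}|\Qbf,\Hbf)$, and
\[
\sum_kd_k\le Nn\log(1+K/2)\le Kn\delta,\qquad\sum_k\kappa_k\le H(\Omega)\le bKn.
\]
Some $k$ therefore satisfies $(1+1/\delta)d_k+\kappa_k/(1+b)\le n(\delta+2)$. We fix this $k$ and drop its subscript from $W,\hbf,\xbf,\qbf,d,\kappa$. Then
\begin{align}
d\le n\min\{\delta+1,2\delta\},\qquad\kappa\le n(1+b)(\delta+2). \label{eq_dk}
\end{align}

Define the context $\Gamma$, the interference $\ubf$ and the partial sum $S$ by
\[
\Gamma\triangleq\big(\Omega,(\hbf_j,\qbf_j)_{j<k}\big),\qquad\ubf\triangleq\ybf^{(k-1)},\qquad S\triangleq\sum_{j<k}W_j.
\]
Given $\Gamma$, the pair $(\hbf,W)$ is independent of $(\ubf,S)$. Also, $I(\hbf;\Gamma)=\kappa$ and $d=I(W;\ubf+\hbf\odot\xbf|\qbf,\hbf,\Gamma)$. Write $\ubf_s=\ubf+\zbf_s$, so that $\ubf_{1/2}$ has the true noise level.

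An observer who knows $\Omega$ and the channels of the first few devices can simulate the remaining devices. It draws their channels from the conditional law, draws their messages uniformly, adds their signals, and runs the decoder. Applying this to the first $k-1$ and the first $k$ devices, Fano's inequality gives
\begin{align}
H(S|\ubf_{1/2},\Gamma)\le\phi,\qquad I(W;\ubf_{1/2}+\hbf\odot\xbf|S,\hbf,\Gamma)\ge\log|\Gb|-\phi. \label{eq_fano}
\end{align}

\emph{Resampling:} Using fresh randomness, draw $W'$ from the conditional law of $W$ given $(\ybf^{(k)},\qbf,\hbf,\Gamma)$. Define
\[
\Theta\triangleq(\hbf,W,W'),\qquad\xibf\triangleq\xbf-f_k(W',\hbf,\Omega),\qquad\ubf'\triangleq\ubf+\hbf\odot\xibf.
\]
Both codewords round to $\qbf$, so $|\xi_t|\le1$. Since $\ubf'=\ybf^{(k)}-\hbf\odot f_k(W',\hbf,\Omega)$,
\begin{align}
(\ubf',\hbf,\Gamma)\ \text{has the same law as}\ (\ubf,\hbf,\Gamma). \label{eq_inv}
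\end{align}
Furthermore, $I(\Theta;\ubf|\Gamma)=I(W';\ybf^{(k)}|W,\qbf,\hbf,\Gamma)$ and $I(W';\ybf^{(k)},W|\qbf,\hbf,\Gamma)=d$. The chain rule yields
\begin{align}
I(\Theta;\ubf|\Gamma)+I(W;W'|\qbf,\hbf,\Gamma)=d. \label{eq_split}
\end{align}

\emph{Predicting the size of $\xibf$:} We need to know where $\xibf$ is large without learning about $\hbf$. Let $r=1+\lfloor\log N\rfloor$. Using fresh randomness, draw $\Theta_1,\ldots,\Theta_r$ independently from the law of $\Theta$ given $(\ubf,\Gamma)$. Let $\xibf_1,\ldots,\xibf_r$ be their codeword differences, and put
\[
\Gc\triangleq(\Gamma,\Theta_1,\ldots,\Theta_r),\qquad\Gc^+\triangleq(\Gc,\Theta),\qquad v_t\triangleq\frac1N+\frac1r\sum_{i=1}^r|\xi_{i,t}|^2\le2.
\]
Given $\Gamma$, the pair $(\hbf,W)$ is independent of $(\ubf,S,\Gc)$. Given $(\ubf,\Gamma)$, the variables $\Theta,\Theta_1,\ldots,\Theta_r$ are i.i.d. Hence \eqref{eq_split} implies
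\begin{align}
I(\ubf;\Gc^+|\Gamma)\le(r+1)d. \label{eq_copies}
\end{align}
We collect the error terms in one parameter, which we bound by \eqref{eq_dk}:
\begin{align}
A\triangleq2+\frac{\kappa+(r+1)d}{n}\le5(1+b)\big(1+\delta\log(eN)\big). \label{eq_A}
\end{align}

For $0<\lambda\le\frac12$, draw $\gbf\in\Cb^n$ as follows. Given $\Gc$, its entries are independent of each other and of all previous variables, and $g_t$ is uniform on the disk $|g_t|^2\le\lambda v_t$. Let $\hat\xibf\triangleq\xibf+\gbf$. The next lemma shows that the cost of this description of $\xibf$ does not grow with $N$.

\begin{lemma}\label{lem:desc}
$h(\hat\xibf|\Gc)-h(\gbf|\Gc)\le n\ell$, where $\ell\triangleq5+\log(1/\lambda)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:desc}.
\end{IEEEproof}

\subsection{The Main Bound}
By Lemma~\ref{lem:desc}, $\hbf$ remains close to Gaussian when $\hat\xibf$ is known. The shift $\hbf\odot\xibf$ should then raise the entropy of the interference as isotropic noise would. By \eqref{eq_inv}, it does not raise the entropy at all. This bounds the weighted Fisher information by order $nA$, whereas (F1) alone gives only order $nN$.

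\begin{lemma}\label{lem:smooth}
There is an absolute constant $c_1\ge1$ such that $M_v(\ubf_{1/2}|S,\Gc)\le c_1An+16\phi$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:smooth}.
\end{IEEEproof}

Interference with small Fisher information conceals the fine detail of $\xbf$. This leads to our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all $K,N\ge1$, $P>0$ and $b\ge0$, with $\delta=\frac NK\log(1+K)$,
\[
\Cul\le\log(1+P)+\delta+2\log\big[(1+b)(1+\delta\log(eN))\big]+c.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\section{Comparison of the Bounds}

\begin{corollary}\label{cor:cap}
The following statements hold.
\begin{itemize}
\item[(i)] If $K\ge N\log^2(eN)$, then for every $P$, both $|\Cul-\log(1+P)|$ and $|\Cul-\Cdl|$ are at most $c+2\log(1+b)$.
\item[(ii)] Fix $P$ and $b$. Uniformly over $K\ge N$, we have $\Cul=\delta+O(\log(2+\delta\log(eN)))$. Moreover, $\Cul-\Cdl\to\infty$ when $N\to\infty$ with $N\le K=o(N\log N)$.
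\item[(iii)] For $K\ge N$ and $P\ge1$, let $R^\star=\max\{\log(1+P),\frac NK\log(1+KP)\}$. Then
\[
R^\star-2\le\Cul\le2R^\star+4\log\log(eN)+2\log(1+b)+c.
\]
\end{itemize}
\end{corollary}
\begin{IEEEproof}
The quantity $\delta$ decreases with $K$. Thus $\delta\log(eN)\le3$ in case (i), and $\delta\le\log(eN)$ whenever $K\ge N$. For $K\ge N$, the second rate in \eqref{eq_ach} is at least $\delta-\log\max\{1,5/P\}$. Finally, $\delta\to\infty$ when $N\le K=o(N\log N)$. The claims now follow from \eqref{eq_dl}, \eqref{eq_ach} and Theorem~\ref{thm:main}.
\end{IEEEproof}

At a fixed SNR and $K=\alpha N$ with fixed $\alpha\ge1$, part (ii) gives $\Cul=\alpha^{-1}\log N+O(\log\log N)$. In this regime, separate decoding is optimal to first order, and the uplink is much faster than the downlink. In the regime of part (i), the two links have the same capacity within a constant. There, the duality known for linear transceivers \cite{ZhuHuang} extends, within a constant, to all codes.

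The converse also applies to analog aggregation of real-valued models.

\begin{corollary}\label{cor:analog}
Consider any scheme with $n$ channel uses and the channel knowledge and signaling of Section~\ref{sec:model}. Suppose that, for all local models $\thetabf_k\in[0,1]^D$, it meets the power constraints and outputs $\hat\thetabf$ with $\E\|\hat\thetabf-\sum_k\thetabf_k\|^2\le\nu D$, where $0<\nu\le1$. Then
\[
n\,\Cul\ge D\big(\tfrac12\log(1/\nu)-3\big).
\]
\end{corollary}
\begin{IEEEproof}
Choose a prime $p\in[\nu^{-1/2},2\nu^{-1/2}]$. Run the scheme on $\thetabf_k=U_k/p$, where the $U_k$ are independent and uniform on $\{0,\ldots,p-1\}^D$, and round $p\hat\thetabf$ to $\Zb^D$. The result differs from $\sum_kU_k$ by an integer vector with mean square at most $4p^2\nu\le16$ per entry. The entropy of this error is at most $\frac D2\log(2\pi e(16+\frac1{12}))\le3D$.

Repeat the scheme over independent blocks, with a common random linear code over $\Zb_p$ and independent uniform dithers at the devices. The dithers make the errors i.i.d. and independent of the code and the messages. The BS thus sees the codeword of the sum through an additive-noise channel. Linear coding achieves $D\log p-3D$ nats per block \cite{NG07}.
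\end{IEEEproof}

\section{Conclusion}
We have bounded the rate of model aggregation at a multi-antenna BS over all codes and receivers. Under independent Rayleigh fading and bounded control signaling per device, the capacity is $\log(1+P)$ within a constant once $K\ge N\log^2(eN)$. This statement fails for $K=o(N\log N)$. Above the threshold, reducing the antenna outputs to a single stream, as in \cite{Zhang}, costs only a constant in coded rate.

The results have limits. The constant in Theorem~\ref{thm:main} is large and has not been optimized, so Proposition~\ref{prop:sqrt} is the better numerical bound for arrays of practical size. For $K$ between $N\log N$ and $N\log^2N$, our bounds differ by $O(\log\log N)$. For $K$ proportional to $N$ and growing $P$, they can differ by a factor of up to two. The converse does not cover channels that are constant over the codeword, or feedback of the received signal within a round.

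\appendices

\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}
\emph{Separate decoding:} The symmetric capacity of the fading multiple-access channel with receiver channel knowledge is $\frac1K\E\log\det(\Ibf+P{\bf G}{\bf G}^H)$ \cite{TV}. Let $n_1=\min\{N,K\}$ and $n_2=\max\{N,K\}$. By \cite{Oyman}, the expectation is at least
\[
n_1\log\Big(1+P\exp\Big(\frac1{n_1}\sum_{i=0}^{n_1-1}\psi(n_2-i)\Big)\Big),
\]
where $\psi$ is the digamma function. Since $\psi(j)\ge\log j-\gamma$, the exponential is at least $e^{-\gamma}(n_2!)^{1/n_2}\ge n_2/5$.

\emph{Over-the-air aggregation:} We use compute-and-forward \cite{NG11}, with shaping by multicoding as in \cite{Lim}. Let $a_{k,t}$ be the first entry of $\hbf_{k,t}$. Fix $\eta>0$ such that $R=\log P-\gamma-4\eta>0$. Let ${\cal L}=n^{-3}\Zb[i]^n$ and
\[
{\cal E}_k=\Big\{{\bf w}\in{\cal L}:\sum_t|w_t/a_{k,t}|^2\le nP\Big\},\qquad{\cal B}=\{{\bf w}\in{\cal L}:\|{\bf w}\|^2\le ne^\eta\}.
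\]
With probability tending to one, all $|a_{k,t}|$ lie in $[1/n,n]$, and $\frac1n\sum_t\log|a_{k,t}|^2\ge-\gamma-\eta$ for all $k$. The diameter of a lattice cell is then $O(n^{-2})$ times the inradius of each of these bodies. Their point counts therefore equal their volumes divided by the cell volume, up to a factor $1+o(1)$. Hence $|{\cal E}_k|\ge\frac12|{\cal B}|e^{n(R+2\eta)}$ for large $n$.

Choose primes $p\in[|{\cal B}|e^{n\eta},2|{\cal B}|e^{n\eta}]$ and $p'\in[e^{nR},2e^{nR}]$, and let $\Gb=\Zb_{p'}$. Draw independent uniform homomorphisms $\varphi:{\cal L}\to\Zb_p$ and $\varphi':{\cal L}\to\Zb_{p'}$, and independent uniform $\alpha_k\in\Zb_p$. Device $k$ looks for ${\bf w}_k\in{\cal E}_k$ with $\varphi({\bf w}_k)=\alpha_k$ and $\varphi'({\bf w}_k)=W_k$. It sends $x_{k,t}=w_{k,t}/a_{k,t}$, or zero if there is no such point.

The integer coordinates of all candidates are polynomially bounded in $n$, so distinct candidates are distinct modulo both primes. Their success events are thus pairwise independent. The expected number of successes is at least $e^{n\eta}/8$, so the search succeeds with probability tending to one by Chebyshev's inequality.

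The BS rounds its first antenna output to ${\cal L}$ and obtains $\sum_k{\bf w}_k+\hat\zbf$. The rounded noise $\hat\zbf$ is independent of $\varphi$ and lies in ${\cal B}$ with probability tending to one. The BS computes $\varphi(\hat\zbf)$ by subtracting $\sum_k\alpha_k$. Another point of ${\cal B}$ has the same hash with probability at most $|{\cal B}|/p\to0$. The BS therefore recovers $\hat\zbf$, and then $\varphi'(\sum_k{\bf w}_k)=\sum_kW_k$. Fixing good values of $\varphi,\varphi',\alpha_k$ gives a deterministic code. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:pert}}\label{app:pert}
(i) Let $p$ be the density of $\ubf_s$ given $T$. It is a Gaussian mixture, so $\log p(\ybf)+\|\ybf\|^2/s$ is convex. Thus, for all $\ybf$ and $\ebf$,
\[
-\log p(\ybf+\ebf)\le-\log p(\ybf)+2|\boldsymbol\rho(\ybf)^H\ebf|+\|\ebf\|^2/s.
\]
Set $\ybf=\ubf_s$ and $\ebf=\boldsymbol\Delta\odot\gbf$, and take expectations. The left side becomes a cross-entropy, which is at least $h(\ubf_s+\ebf|T)$. On the right, $\E|\boldsymbol\rho^H\ebf|\le\sqrt{M\Lambda}$ by the Cauchy--Schwarz inequality, and $\E\|\ebf\|^2\le\bar a\Lambda$.

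(ii) By (F3), choose $\tilde\hbf$ independent of $(\ubf,T)$ with $\E\|\hbf-\tilde\hbf\|^2\le\Lambda$. Then $\ubf$, $\tilde\hbf$ and $\gbf$ are independent given $T$. Let $\ybf=\ubf_s+\tilde\hbf\odot\gbf$. By (F1), $M_a(\ybf|T)\le M$. Part (i) with $\boldsymbol\Delta=\hbf-\tilde\hbf$ gives
\[
h(\ubf_s+\hbf\odot\gbf|T)\le h(\ybf|T)+2\sqrt{\Lambda M}+\bar a\Lambda/s.
\]
Write $h(\ybf|T)=h(\ybf|\gbf,T)+I(\gbf;\ybf|T)$. Given $\gbf$, the vector $\tilde\hbf\odot\gbf$ is Gaussian, so (F2) gives $h(\ybf|\gbf,T)\le h(\ubf_s|T)+M$. Next, let $\gbf'$ have fresh independent $\CN(0,a_t)$ entries. Then
\begin{align*}
I(\gbf;\ybf|T)&\le I(\gbf;\ybf|\tilde\hbf,T)\le h\big(\ubf_s+\tilde\hbf\odot(\gbf+\gbf')|\tilde\hbf,T\big)-h(\ubf_s|T)\\
&\le I(\gbf;\gbf+\gbf'|T)+h(\ubf_s+\tilde\hbf\odot\gbf'|\tilde\hbf,T)-h(\ubf_s|T)\le n\log2+M.
\end{align*}
The last step uses (F2) and $\E[\tilde\hbf_t\tilde\hbf_t^H|T]=\Ibf_N$. Adding the bounds proves (ii). \hfill$\blacksquare$

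\section{Proof of Lemma~\ref{lem:desc}}\label{app:desc}
Let $y_t=\hat\xi_t/\sqrt{\lambda v_t}$. Since $g_t/\sqrt{\lambda v_t}$ is uniform on the unit disk,
$h(\hat\xibf|\Gc)-h(\gbf|\Gc)\le\sum_t[h(y_t)-\log\pi]$.

Fix $t$, write $\xi_{0,t}=\xi_t$, and let $E$ be the event $|\xi_{0,t}|>\max_{i\ge1}|\xi_{i,t}|$. By exchangeability, $\Pr(E)\le1/(r+1)$. Outside $E$, we have $\sum_{i=0}^r|\xi_{i,t}|^2\le2rv_t$, and hence
\[
\frac{|\xi_t|^2}{v_t}\le\frac{2r|\xi_{0,t}|^2}{\sum_{i=0}^r|\xi_{i,t}|^2},
\]
where $0/0=0$. By exchangeability, the right side has mean at most two. On $E$, we use $|\xi_t|^2/v_t\le N$. Since $|y_t|^2\le2|\xi_t|^2/(\lambda v_t)+2$ and $\lambda\le\frac12$,
\[
\E[|y_t|^2{\bf1}_{E^c}]\le5/\lambda,\qquad\E[|y_t|^2{\bf1}_E]\le5N/\lambda.
\]
Applying the Gaussian maximum-entropy bound separately on $E$ and $E^c$ gives
\[
h(y_t)\le2H({\bf1}_E)+\log(5\pi e/\lambda)+\Pr(E)\log N\le\log(20\pi/\lambda)+2.
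\]
The lemma follows because $\log20<3$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
For $s\in[\frac18,\frac38]$, let $m(s)\triangleq\frac1nM_v(\ubf_s|\Gc^+)$. By (F1), $j_t(\ubf_s|\Gc^+)\le8N$, so $m$ is bounded. The conditional law of $\ubf_s$ given $\Gc^+$ is symmetric in $\Theta,\Theta_1,\ldots,\Theta_r$. Exchangeability therefore gives
\[
\E\sum_t|\xi_t|^2j_t(\ubf_s|\Gc^+)=\E\sum_t(v_t-1/N)\,j_t(\ubf_s|\Gc^+).
\]
Since $\E[|\hat\xi_t|^2\,|\,\Gc^+]=|\xi_t|^2+\lambda v_t/2$, it follows that
\begin{align}
n(m(s)-8)\le\E\sum_t|\hat\xi_t|^2j_t(\ubf_s|\Gc^+)\le2n\,m(s). \label{eq_weights}
\end{align}

Fix $\frac18\le s<s+\sigma\le\frac38$, and take $\lambda=1/(2+m(s))$. By Lemma~\ref{lem:desc},
\[
I(\hbf;\ubf,\hat\xibf,\Gc)=\kappa+I(\hbf;\hat\xibf|\ubf,\Gc)\le\kappa+h(\hat\xibf|\Gc)-h(\gbf|\Gc)\le n(A+\ell).
\]
By (F3), there is a Gaussian $\tilde\hbf$ independent of $(\ubf,\hat\xibf,\Gc)$ with $\E\|\tilde\hbf-\hbf\|^2\le n(A+\ell)$. We bound
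$\Phi\triangleq h(\ubf_s+\tilde\hbf\odot\hat\xibf\,|\,\hat\xibf,\Gc)$
from both sides.

\emph{1) Lower bound on $\Phi$:} The value of $\Phi$ is unchanged if we replace $\tilde\hbf\odot\hat\xibf$ by fresh noise $\zbf_a$ with $a_t=|\hat\xi_t|^2\le4$. Conditioning on $(\gbf,\Gc^+)$ and reducing this noise to $\zbf_{\sigma a/4}$ can only lower the entropy. Given $\Gc^+$, the vector $\gbf$ is independent of $\ubf$. Since $\sigma a_t/4\le\sigma$, facts (F1) and (F2), together with \eqref{eq_copies} and \eqref{eq_weights}, give
\begin{align}
\Phi&\ge h(\ubf_s|\Gc^+)+\frac\sigma4\E\sum_t|\hat\xi_t|^2j_t(\ubf_{s+\sigma}|\Gc^+)\ge h(\ubf_s|\Gamma)-nA+\frac{\sigma n}4\big(m(s+\sigma)-8\big). \label{eq_lower}
\end{align}

\emph{2) Upper bound on $\Phi$:} Given $(\gbf,\Gc^+)$, the shift $\hbf\odot\hat\xibf$ is constant. Hence (F1) and \eqref{eq_weights} give $M_a(\ubf_s+\hbf\odot\hat\xibf|\hat\xibf,\Gc)\le2nm(s)$. Apply Lemma~\ref{lem:pert}(i) to this vector, with $T=(\hat\xibf,\Gc)$ and the perturbation $(\tilde\hbf-\hbf)\odot\hat\xibf$. We obtain
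\begin{align}
\Phi\le h(\ubf_s+\hbf\odot\hat\xibf|\hat\xibf,\Gc)+2n\sqrt{2m(s)(A+\ell)}+32n(A+\ell). \label{eq_upper1}
\end{align}
Now $\ubf_s+\hbf\odot\hat\xibf=\ubf'_s+\hbf\odot\gbf$, where $\ubf'_s=\ubf'+\zbf_s$. We drop the conditioning on $\hat\xibf$ and apply Lemma~\ref{lem:pert}(ii) to $\ubf'$, with $T=\Gc$ and the profile $\lambda v\le1$. Its two parameters are bounded as follows.
\begin{itemize}
\item Given $\Gc^+$, the vectors $\ubf'_s$ and $\ubf_s$ differ by a constant. Thus $M_{\lambda v}(\ubf'_s|\Gc)\le\lambda nm(s)\le n$.
\item Given $(\ubf,\Gamma)$, the pair $(\hbf,\ubf')$ is independent of $\Gc$. Thus \eqref{eq_inv} and \eqref{eq_copies} give
\[
I(\hbf;\ubf',\Gc)=\kappa+I(\hbf;\Gc|\ubf',\Gamma)\le\kappa+I(\hbf,\ubf';\Gc|\Gamma)\le\kappa+I(\ubf;\Gc|\Gamma)\le nA.
\]
\end{itemize}
By \eqref{eq_inv}, we also have $h(\ubf'_s|\Gc)\le h(\ubf'_s|\Gamma)=h(\ubf_s|\Gamma)$. Therefore
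\begin{align}
h(\ubf_s+\hbf\odot\hat\xibf|\hat\xibf,\Gc)\le h(\ubf_s|\Gamma)+n(3+2\sqrt A+8A). \label{eq_upper2}
\end{align}
Combining \eqref{eq_lower}--\eqref{eq_upper2}, with $\ell=5+\log(2+m(s))$, yields
\begin{align}
\sigma\big(m(s+\sigma)-8\big)\le c\Big(A+\ell+\sqrt{m(s)(A+\ell)}\Big). \label{eq_rec}
\end{align}

\emph{3) Solving the recursion:} Let $\Psi=\sup_s(s-\frac18)^4m(s)$, which is finite and positive. Choose $s^\star\in(\frac18,\frac38]$ with $(s^\star-\frac18)^4m(s^\star)\ge\Psi/2$. Put $\mu=m(s^\star)$, $\sigma=(s^\star-\frac18)/2$ and $s=s^\star-\sigma$. Then
\[
\Psi\le32\sigma^4\mu,\qquad m(s)\le\Psi/\sigma^4\le32\mu.
\]
If $\mu\le16A$, then $\Psi\le cA$. Otherwise, $\mu-8\ge\mu/2$ and $A+\ell\le c\sqrt{A\mu}$. In this case \eqref{eq_rec} gives $\sigma\mu\le c\,\mu^{3/4}A^{1/4}$, so $\sigma^4\mu\le cA$, and again $\Psi\le cA$. Thus $m(\frac38)\le4^4\Psi\le c_1A$ for an absolute constant $c_1\ge1$.

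\emph{4) Conditioning on the sum:} Let $\ybf=\ubf_{3/8}+\zbf_{v/16}$. Since $v_t/16\le\frac18$, the vector $\ubf_{1/2}$ can be generated from $(\ybf,\Gc)$ by adding noise. Hence $H(S|\ybf,\Gc)\le\phi$ by \eqref{eq_fano}. Using (F1) and (F2) in the first and last steps,
\begin{align*}
\tfrac1{16}M_v(\ubf_{1/2}|S,\Gc)&\le h(\ybf|S,\Gc)-h(\ubf_{3/8}|S,\Gc)\\
&=h(\ybf|\Gc)-h(\ubf_{3/8}|\Gc)+H(S|\ybf,\Gc)-H(S|\ubf_{3/8},\Gc)\le\tfrac1{16}n\,m(\tfrac38)+\phi.
\end{align*}
This proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Take $\lambda=1/(c_1A^2)$ in the definition of $\gbf$. Recall that $W$ is independent of $(S,\hbf,\Gc)$, and that $(\hbf,W)$ is independent of $(\ubf,S)$ given $\Gc$. By \eqref{eq_fano},
\begin{align}
\log|\Gb|-\phi&\le I(W;\ubf_{1/2}+\hbf\odot\xbf|S,\hbf,\Gc)=h(\ubf_{1/2}+\hbf\odot\xbf|S,\hbf,\Gc)-h(\ubf_{1/2}|S,\Gc)\nonumber\\
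&\stackrel{(a)}{\le}h\big(\ubf_{1/2}+\hbf\odot(\xbf+\gbf)|S,\hbf,\Gc\big)-h(\ubf_{1/2}|S,\Gc)\nonumber\\
&\stackrel{(b)}{\le}\underbrace{I(W;\xbf+\gbf|\hbf,\Gc)}_{\triangleq B_1}+\underbrace{h(\ubf_{1/2}+\hbf\odot\gbf|S,\Gc)-h(\ubf_{1/2}|S,\Gc)}_{\triangleq B_2}. \label{eq_rate}
\end{align}
Step $(a)$ adds a conditionally independent vector. Step $(b)$ splits the first entropy into the information about $W$ and the entropy given $W$. It applies data processing to the former, and removes the conditioning on $(W,\hbf)$ from the latter.

For $B_1$, we reveal $W'$. Given $(W',\hbf,\Gc)$, the vector $\xbf+\gbf$ is a known shift of $\hat\xibf$. Hence
\begin{align*}
B_1&\le I(W;W',\Gc|\hbf,\Gamma)+I(W;\hat\xibf|W',\hbf,\Gc)\\
&\le I(W;W'|\hbf,\Gamma)+I(\Theta;\Gc|\Gamma)+h(\hat\xibf|\Gc)-h(\gbf|\Gc)\\
&\le H(\qbf)+I(W;W'|\qbf,\hbf,\Gamma)+I(\Theta;\ubf|\Gamma)+n\ell=H(\qbf)+d+n\ell.
\end{align*}
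The last line uses data processing, Lemma~\ref{lem:desc} and \eqref{eq_split}. By \eqref{eq_q} and \eqref{eq_dk},
\[
B_1\le n\big[\log(1+P)+\delta+2\log A+c\big].
\]

For $B_2$, apply Lemma~\ref{lem:pert}(ii) with $T=(S,\Gc)$, $s=\frac12$ and the profile $\lambda v$. Here $I(\hbf;\ubf,S,\Gc)=\kappa\le nA$, and Lemma~\ref{lem:smooth} gives $M\le(n+16\phi)/A$. Hence $B_2\le c(n+\phi)$.

Substitute both bounds into \eqref{eq_rate}, and use \eqref{eq_A} and $\phi=\log2+\varepsilon\log|\Gb|$. Every code satisfies
\[
(1-c\varepsilon)\frac{\log|\Gb|}{n}\le\log(1+P)+\delta+2\log\big[(1+b)(1+\delta\log(eN))\big]+c.
\]
Letting $\varepsilon\to0$ completes the proof. \hfill$\blacksquare$

\end{document}
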